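# Local Q-linear convergence of full-step rank-one secant methods characterizes Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real Banach spaces in which the local convergence theory of Broyden's method can hold. All deterministic full-step methods with rank-one secant corrections are admitted, with arbitrary memory. One of them is locally Q-linearly convergent at the regular roots of all smooth equations if and only if the space is isomorphic to a Hilbert space. This remains true when the iteration starts with the exact derivative. Among spaces with the bounded approximation property, the same characterization holds for Q-superlinear convergence on compact fixed point problems. On $\ell_p^n$, the largest error in the initial operator for which some such method is guaranteed locally to halve the error at every step has exact order $n^{-|1/p-1/2|}$.

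*Key words:* Broyden's method, secant updates, Banach spaces, convergence rates, mesh dependence.

## 1. Introduction

This paper is concerned with the spaces in which Broyden's method, or any method of its type, has a local convergence theory. Integral equations and control problems are often posed in $C[0,1]$, $L_\infty$ or $L_p$, because their nonlinearities need not be differentiable on $L_2$. The general convergence theorems, however, require a Hilbert space. We show that this requirement cannot be removed.

Let $X$ be a real Banach space and $F:X\to X$. For $w\in X$ and $f\in X^*$ write $(w\otimes f)x=f(x)w$. We consider the iterations

$$s_k=-B_k^{-1}F(x_k),\quad x_{k+1}=x_k+s_k,\quad B_{k+1}=B_k+F(x_{k+1})\otimes v_k, \tag{1.1}$$

where $v_k\in X^*$ and $v_k(s_k)=1$. Until a root is reached, these are precisely the rank-one corrections that satisfy the secant equation

$$B_{k+1}s_k=F(x_{k+1})-F(x_k). \tag{1.2}$$

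Broyden's choice [1] is $v_k=\langle s_k,\cdot\rangle/\langle s_k,s_k\rangle$. His second method and the projected updates of Gay and Schnabel [6] are further instances of (1.1).

Local superlinear convergence in $\mathbb R^n$ is due to Broyden, Dennis and Moré [2], and explicit rates are given in [14]. In Hilbert space, Sachs [19] formulated the linear convergence theorem for initial errors $B_1-F'(\hat x)$ of small operator norm, and proved a superlinear rate when this error is also Hilbert–Schmidt. Griewank [7] and Kelley and Sachs [12] showed that compactness suffices. Hwang and Kelley [8] treated Banach spaces by means of an auxiliary inner product, under a smoothing assumption that ties the initial error to that inner product. Over non-archimedean fields there is a linearly convergent analogue which needs no inner product [3]. We know of no earlier necessary condition on the space.

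The classical proof uses the fact that $I-s_k\otimes v_k$ has norm one, and such projections are abundant only in inner product spaces [11]. This is an obstacle to one proof. It leaves open whether a better choice of $v_k$, based on the whole history of the iteration, could succeed.

In Section 3 we prove that no deterministic choice does. If $X$ is not isomorphic to a Hilbert space, then for every rule selecting $v_k$ there are a $C^\infty$ map $F$, a root $\hat x$ with $F'(\hat x)=I$, and starting points arbitrarily close to $\hat x$, such that the iteration with $B_1=F'(x_1)$ either ends without reaching $\hat x$ or satisfies

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-\hat x\|}{\|x_k-\hat x\|}\ge 1. \tag{1.3}$$

This is a converse to [19, Theorem 2.1]. In Section 4 we show that $I-F$ can be taken compact when $X$ has the bounded approximation property, which gives a converse to the superlinear convergence theorem. Section 5 treats function spaces and their discretizations. In the discrete $L_p$ norms with $p\ne2$, no method (1.1) halves the error at every step under a mesh-independent bound on the initial error. The Euclidean update is optimal there up to a constant factor.

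The proof rests on a trace identity. The secant equation leaves most of each correction free, but along suitable directions it prescribes the trace of the correction. We steer the iteration through eigenvectors of a finite-rank operator of small nuclear norm, so that these traces add up and force $\|B_k\|$ to be large.

Several ingredients are borrowed. Building the equation in response to the method is the resisting-oracle technique [17]. Lemma 3.2 is a version, with prescribed multiplicities, of the theorem of Johnson, König, Maurey and Retherford [9] that summability of the eigenvalues of all nuclear operators characterizes Hilbert space. Its use of an auxiliary Euclidean subspace follows Lindenstrauss and Tzafriri [16]. The Hadamard matrices in Section 5 go back to Sobczyk [20].

## 2. Construction of slow steps

A map is called *smooth* if it is infinitely Fréchet differentiable and if it and each of its derivatives are bounded on bounded sets. It is *compact* if it takes bounded sets to relatively compact sets. A root $\hat x$ is *regular* if $F'(\hat x)$ is invertible.

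**Definition 2.1.** A *rank-one secant method* is a deterministic rule that selects $v_k$ in (1.1) from $x_1$, $B_1$ and the values of $F$ and its derivatives at $x_1,\dots,x_{k+1}$. No continuity or boundedness of the rule is assumed.

A *run* starts from $x_1$ and an invertible $B_1$. It *stops* at $x_k$ if $F(x_k)=0$, and it *breaks down* if some $B_k$ is not invertible. It *converges linearly* to $\hat x$ if it stops at $\hat x$, or if it is infinite and the upper limit in (1.3) is less than one. It *converges superlinearly* if it stops at $\hat x$, or if it is infinite and that limit is zero.

If a run stops at $x_k$ with $k\ge2$, then $B_k=B_{k-1}$, so its last operator is invertible. For the rest of this section a method is fixed.

The first lemma is a qualitative form of Gay's termination theorem [5].

**Lemma 2.2.** *If the iterates of an infinite run lie in a finite-dimensional subspace, there is no $z$ such that $F(x_k)=x_k-z$ for all large $k$.*

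**Proof.** Suppose there is one, and put $r_k=x_k-z$ and $D_k=B_k-I$. For large $k$,

$$r_{k+1}=-D_ks_k,\qquad D_{k+1}=D_k(I-s_k\otimes v_k).$$

The space $W_k=\operatorname{span}\{r_j:j\ge k\}$ is finite-dimensional. For $j\ge k$ it contains $s_j$, so it is invariant under $I-s_j\otimes v_j$. Hence $r_{j+1}\in D_{k+1}W_k$ for $j\ge k+1$, that is, $W_{k+2}\subset D_{k+1}W_k$. Since $D_{k+1}s_k=0$ and $s_k\ne0$, we get $\dim W_{k+2}<\dim W_k$ for all large $k$. This is impossible. ∎

The next lemma shows that a large operator with a fixed vector produces a search direction along which no step length helps much.

**Lemma 2.3.** *Let $B$ be invertible and let $E$ be a finite-dimensional subspace containing a unit vector $u$ with $Bu=u$. If $\|B|_E\|\ge b^2$ with $b>4$, there is a nonzero $w\in B(E)$ such that*

$$\|w-tB^{-1}w\|\ge\Big(1-\frac3{b-1}\Big)\|w\|\quad\text{for all }t\in\mathbb R.$$

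**Proof.** Take a unit vector $a_0\in E$ with $\|Ba_0\|\ge b^2$. Let $\theta_0$ minimize $\|Ba_0-\theta u\|$ over $\theta$, and let $h$ be the minimum. If $|\theta_0|\ge b$, put $\theta=\theta_0$. Otherwise $h\ge b^2-b$, and we choose $\theta=\pm b$ with $|\theta-\theta_0|\le b$.

Set $a=a_0-\theta u$ and $w=Ba=Ba_0-\theta u$. In both cases

$$\|a\|\ge b-1,\qquad \operatorname{dist}(w,\mathbb Ru)=h\ge(1-1/b)\|w\|.$$

If $|t|\ge2\|w\|/(b-1)$, then $\|w-ta\|\ge\|w\|$. For the other values of $t$,

$$\|w-ta\|\ge\|w+t\theta u\|-|t|\ge\Big(1-\frac1b-\frac2{b-1}\Big)\|w\|.\qquad∎$$

Our equations are built by successive small modifications of the identity. We need cut-off functions that exist in every Banach space. If $S$ is finite and $p\notin S$, some $l\in X^*$ satisfies $l(p)\notin l(S)$. For a suitable $\psi\in C_c^\infty(\mathbb R)$, the smooth function $\psi\circ l$ equals $1$ near $p$ and $0$ near $S$. We call it a *cut-off for $(p,S)$*.

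**Definition 2.4.** A *stage* consists of a smooth map $F$, an open ball $\Omega$ with centre $z$ on which $F(x)=x-z$, and a finite set $S$ disjoint from $\Omega$. The initial stage has $F=I$, the unit ball, and $S=\emptyset$. Fix an operator $D$ with $\|D\|\le1$. Three operations lead to a new stage.

* *Freezing.* Add to $S$ finitely many points other than $z$. Shrink $\Omega$ about $z$ as much as desired, and at least until it misses $S$.
* *Shift in a direction $w\neq0$.* Add $\eta\varphi(x)w$ to $F$, where $\varphi$ is a cut-off for $(z,S)$. The new ball has centre $z^+=z-\eta w$ and radius $2\eta\|w\|$. Here $\eta>0$ is so small that the closure of this ball lies in $\Omega\cap\{\varphi=1\}$.
* *Launch at $p\in\Omega\setminus\{z\}$.* Add $\varepsilon\chi(x)D(x-p)$ to $F$, where $0<\varepsilon<1$ and $\chi$ is a cut-off for $(p,S\cup\{z\})$. Add $p$ to $S$, and shrink $\Omega$ about $z$ until $\chi$ vanishes on it. Now $F'(p)=I+\varepsilon D$.

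In the $i$-th shift or launch, $\eta$ or $\varepsilon$ is also taken so small that the added term and its derivatives of order at most $i$ have norm at most $2^{-i}$ for $\|x\|\le i$.

At a given stage, runs refer to the map $F$ of that stage. For $0<\kappa<1$, step $k$ is *$\kappa$-slow* if

$$\|x_{k+1}-z\|>\kappa\|x_k-z\|. \tag{2.1}$$

**Lemma 2.5.** (i) *Along any sequence of operations, the maps converge to a smooth map $F_\infty$, and the centres converge to a point $\hat x$ lying in all the balls. Moreover $F_\infty(\hat x)=0$ and $F_\infty'(\hat x)=I$. If $D$ is compact, so is $I-F_\infty$.*

(ii) *Suppose that at some stage a run breaks down, stops at a point other than $z$, or takes a $\kappa$-slow step. After a suitable freezing, the same event occurs at every later stage, and also for $F_\infty$ with $\hat x$ in place of $z$.*

**Proof.** (i) The series of added terms and all its differentiated series converge uniformly on bounded sets. If $D$ is compact, every term is compact, and hence so is the sum. The $i$-th modification moves the centre by at most $2^{-i}$, so the centres converge.

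Consider the ball of any stage. If no shift follows, its centre is $\hat x$. Otherwise it contains the closure of the ball created by the next shift, which contains $\hat x$. Thus $F(\hat x)=\hat x-z$ and $F'(\hat x)=I$ at every stage, and we pass to the limit.

(ii) The event involves finitely many iterates, none of them equal to $z$. Freeze them. Each later term vanishes near these points, so the values and derivatives there never change, even in the limit. This part of the run is therefore fixed, and it avoids $\hat x$. For a slow step, also shrink $\Omega$ until (2.1) holds with every point of $\Omega$ in place of $z$. ∎

We refer to the freezing in (ii) as *recording* the event.

**Definition 2.6.** Let $c\ge0$ be an integer and $M>0$. A finite-dimensional subspace $E\subset X$ is a *$(c,M)$-test space* if there are a finite sum

$$N=\sum_i a_i\otimes f_i,\qquad a_i\in E,\quad f_i\in X^*,\quad \sum_i\|a_i\|\,\|f_i\|\le1,$$

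and positive numbers $\mu_1,\dots,\mu_J$, not necessarily distinct, such that

$$\dim\ker(N-\mu_jI)\ge c+j\quad(1\le j\le J),\qquad \mu_2+\dots+\mu_J\ge M.$$

The eigenspaces in this definition lie in $E$, and $\mu_j\le\|N\|\le1$.

**Proposition 2.7.** *Let $b>4$, $0<\kappa<1-3/(b-1)$ and $\delta>0$. Suppose that at some stage a run stops at $x_{k_0}=z$, with $\operatorname{rank}(B_{k_0}-B_1)\le c$. Suppose also that $B_1=(1+\delta)I$ on a $(c,2b^2/\delta)$-test space $E$.*

*Then finitely many freezings and shifts, with directions in $E+\operatorname{range}(B_{k_0}-B_1)$, lead to a stage at which the run breaks down or takes a $\kappa$-slow step with index at least $k_0$.*

**Proof.** We first describe the effect of one shift. Let the run stop at $x_k=z$ with last operator $B$. Freeze $x_1,\dots,x_{k-1}$ and shift in a direction $w$. The iterates up to $x_k$ are unchanged, but now

$$F(x_k)=x_k-z^+=\eta w,\qquad B_k=B+w\otimes\lambda$$

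for some $\lambda\in X^*$, with $\lambda=0$ if $k=1$. Unless the run breaks down, $B_kB^{-1}w$ is a nonzero multiple of $w$. Hence, for some $t\ne0$,

$$s_k=-\eta tB^{-1}w,\qquad x_{k+1}-z^+=\eta(w-tB^{-1}w). \tag{2.2}$$

We now carry out rounds $j=1,\dots,J$, and quit as soon as a breakdown or a $\kappa$-slow step occurs. Round $j$ begins with the run stopped at the current centre, with a last operator $B^{(j-1)}$ satisfying

$$\operatorname{rank}(B^{(j-1)}-B_1)\le c+j-1.$$

Here $B^{(0)}=B_{k_0}$. By a dimension count there is a nonzero vector

$$w_j\in\ker(N-\mu_jI)\cap\ker(B^{(j-1)}-B_1).$$

Thus $B^{(j-1)}w_j=(1+\delta)w_j$. Shift in the direction $w_j$ as above.

By (2.2), both $s_k$ and $x_{k+1}-z^+$ are multiples of $w_j$. If the step is not slow, then $x_{k+1}$ lies in the new ball, so $F(x_{k+1})=x_{k+1}-z^+$. The secant equation (1.2) now gives $B_{k+1}w_j=w_j$. Consequently, unless it breaks down, the run stops at $z^+$ with index $k+1$ or $k+2$. Every correction in this round has range in $\mathbb Rw_j$. The last operator therefore has the form

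$$B^{(j)}=B^{(j-1)}+w_j\otimes\lambda_j,\qquad B^{(j)}w_j=w_j,\qquad \lambda_j(w_j)=-\delta. \tag{2.3}$$

If $\|B^{(j)}|_E\|\ge b^2$, apply Lemma 2.3 to $B^{(j)}$ and make one more shift in the resulting direction. This direction lies in $B^{(j)}(E)\subset E+\operatorname{range}(B_{k_0}-B_1)$. By (2.2) the run breaks down or takes a $\kappa$-slow step, and we are done. Otherwise we go on to the next round.

It remains to exclude that all $J$ rounds end with $\|B^{(j)}|_E\|<b^2$. In that case (2.3) would give

$$2b^2>\Big|\sum_i f_i\big((B^{(J)}-B^{(1)})a_i\big)\Big|
=\Big|\sum_{j=2}^J\lambda_j(Nw_j)\Big|
=\delta\sum_{j=2}^J\mu_j\ge2b^2,$$

a contradiction. ∎

## 3. Linear rate of convergence

We can now state the main result.

**Theorem 3.1.** *For a real Banach space $X$ the following are equivalent.*

(i) *$X$ is isomorphic to a Hilbert space.*

(ii) *There is a rank-one secant method on $X$ with the following property. For every smooth $F$ and every regular root $\hat x$ there is $\varepsilon>0$ such that all runs with $\|x_1-\hat x\|\le\varepsilon$ and $\|B_1-F'(\hat x)\|\le\varepsilon$ converge linearly to $\hat x$.*

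(iii) *Statement* (ii) *holds when only the runs with $B_1=F'(x_1)$ are considered.*

Let $d(X)\in[1,\infty]$ be the Banach–Mazur distance from $X$ to a Hilbert space. The proof uses two classical facts.

(A) (Lindenstrauss and Pełczyński [15], Kwapień [13]; see [18, Chapter 2].) One has $d(X)\le\Gamma$ if

$$\sum_i\Big\|\sum_j u_{ij}y_j\Big\|^2\le\Gamma^2\sum_j\|y_j\|^2$$

for all $n$, all $y_1,\dots,y_n\in X$ and all real $n\times n$ matrices $(u_{ij})$ of spectral norm at most one.

(B) (Dvoretzky [4].) If $X_0$ is an infinite-dimensional Banach space and $r\ge1$, there is a linear map $T:\mathbb R^r\to X_0$ with $|\xi|\le\|T\xi\|\le2|\xi|$, where $|\cdot|$ is the Euclidean norm.

**Lemma 3.2.** *Let $X$ be infinite-dimensional, let $c\ge0$ be an integer and put $q=c+1$. If $(80q)^2\le\Gamma<d(X)$, then $X$ contains a $(c,\sqrt\Gamma/(80q))$-test space. In particular, if $d(X)=\infty$, there are $(c,M)$-test spaces for all $c$ and $M$.*

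**Proof.** By (A) and the Hahn–Banach theorem there are $y_j\in X$ and $f_i\in X^*$, $1\le i,j\le n$, and a matrix $(u_{ij})$ of norm at most one, such that

$$\sum_j\|y_j\|^2=\sum_i\|f_i\|^2=1,\qquad \sum_{i,j}u_{ij}f_i(y_j)>\Gamma.$$

Let $G=(f_i(y_j))$ have the singular value decomposition $G=\sum_{k=1}^r\sigma_k\alpha_k\beta_k^T$, with $\sigma_1\ge\dots\ge\sigma_r>0$. Put $\sigma_k=0$ for $k>r$. The Frobenius norm of $G$ is at most one, so $\sigma_k\le1$. By trace duality, $\Theta=\sum_k\sigma_k>\Gamma$.

To create multiplicities, put $\tau_k=\sigma_{2^{l+1}}$ for $2^l\le k<2^{l+1}$, $l\ge 0$. Then $\tau_k\le\sigma_k$. With $e_k$ denoting unit coordinate vectors, define

$$U=\sum_{k=1}^r\tau_k^{1/2}e_k\alpha_k^T\in\mathbb R^{r\times n},\qquad
V=\sum_{k=1}^r\tau_k^{3/2}\sigma_k^{-1}\beta_ke_k^T\in\mathbb R^{n\times r}.$$

These matrices satisfy

$$UGVe_k=\tau_k^2e_k,\qquad \|U\|_F^2\le\Theta,\qquad\|V\|_F^2\le\Theta. \tag{3.1}$$

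Let $Y=\operatorname{span}\{y_j\}$. Choose finitely many functionals $h$ of norm one with $\max_h|h(y)|\ge\|y\|/2$ for all $y\in Y$. Let $X_0$ be the common kernel of these functionals and the $f_i$, and take $T:\mathbb R^r\to X_0$ from (B). For $y\in Y$ we have $\|y\|\le2\|y+T\xi\|$, and hence

$$|\xi|\le3\|y+T\xi\|.$$

By the Hahn–Banach theorem there are $g_j\in X^*$ with $g_j(y+T\xi)=(V\xi)_j$ and $\|g_j\|\le3|V^Te_j|$. Set

$$N_0=\sum_{j=1}^n y_j\otimes g_j+\sum_{i=1}^n TUe_i\otimes f_i.$$

By the Cauchy–Schwarz inequality and (3.1), the norms of these $2n$ terms add up to at most $3\|V\|_F+2\|U\|_F\le5\sqrt\Theta$.

Write $A\zeta=\sum_j\zeta_jy_j$. Then $N_0(A\zeta+T\xi)=AV\xi+TUG\zeta$, so

$$N_0(AVe_k+\tau_kTe_k)=\tau_k(AVe_k+\tau_kTe_k).$$

Since $Y\cap\operatorname{range}T=\{0\}$, the eigenvectors with $\tau_k>0$ are linearly independent. Thus every positive $\sigma_{2^{l+1}}$ is an eigenvalue of $N_0$ whose eigenspace has dimension at least $2^l$.

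Put $N=N_0/(5\sqrt\Theta)$. For each $j\ge1$ with $\sigma_{4qj}>0$, let $l$ be minimal with $2^l\ge qj$, and set $\mu_j=\sigma_{2^{l+1}}/(5\sqrt\Theta)$. Since $2^{l+1}<4qj$,

$$\mu_j\ge\frac{\sigma_{4qj}}{5\sqrt\Theta}>0,\qquad \dim\ker(N-\mu_jI)\ge qj\ge c+j.$$

The $\sigma_k$ are nonincreasing and at most one, so

$$\sum_j\sigma_{4qj}\ge\frac{\Theta-4q}{4q}\ge\frac\Theta{8q}.$$

Therefore $\sum_{j\ge2}\mu_j\ge\sqrt\Theta/(40q)-1\ge\sqrt\Gamma/(80q)$, and $E=Y+\operatorname{range}T$ is the required test space. ∎

The next lemma combines infinitely many applications of Proposition 2.7 into one equation. It will be used again in Section 4.

**Lemma 3.3.** *Let $\|D\|\le1$. Suppose there are subspaces $E_n$ and numbers $\delta_n>0$ such that, with $Z_0=\{0\}$ and $Z_n=E_1+\dots+E_n$,*

$$D=\delta_nI\ \text{ on }E_n,\qquad E_n\text{ is a }(\dim Z_{n-1},\,n/\delta_n)\text{-test space}\qquad(n\ge1). \tag{3.2}$$

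*Then for every rank-one secant method there are a smooth $F$, a root $\hat x$ with $F'(\hat x)=I$, and points $p_m\to\hat x$ with $F'(p_m)$ invertible, such that none of the runs with $x_1=p_m$, $B_1=F'(p_m)$ converges linearly to $\hat x$. If $D$ is compact, so is $I-F$.*

**Proof.** All launch points and shift directions will lie in $Z=\bigcup_nZ_n$, and hence so will all centres. We proceed in cycles $\nu=1,2,\dots$.

Cycle $\nu$ begins by shrinking $\Omega$ to radius less than $1/\nu$ and launching at a point $p_\nu\in Z\cap\Omega\setminus\{z\}$. From then on $F'(p_\nu)=I+\varepsilon_\nu D$, which is invertible. The run with these initial data is called run $\nu$.

Put $\kappa=\nu/(\nu+1)$ and choose $b>4$ with $\kappa<1-3/(b-1)$. We treat the runs $m=1,\dots,\nu$ in turn, omitting those for which a breakdown or a stop away from the centre has been recorded. For each of the others we claim that we can record one of these two events, or a $\kappa$-slow step later than all its previously recorded steps.

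Choose $n$ so large that $\varepsilon_mn\ge2b^2$ and $Z_{n-1}$ contains all launch points and shift directions used so far. This finite-dimensional space is invariant under $D$, hence under the current $F$ and under $B_1=I+\varepsilon_mD$. An invertible operator that maps $Z_{n-1}$ into itself maps it onto itself. Induction in (1.1) therefore shows that run $m$ satisfies

$$x_k\in Z_{n-1},\qquad\operatorname{range}(B_k-B_1)\subset Z_{n-1}.$$

There are three cases.

1. The run breaks down or stops at a point other than $z$. We record this.
2. The run is infinite. Then it has arbitrarily late $\kappa$-slow steps, since otherwise it would eventually stay in $\Omega$, contrary to Lemma 2.2. We record one of them.
3. The run stops at $z$. This happens after all its recorded steps, because their iterates lie in $S$. Proposition 2.7 applies with $E=E_n$, $c=\dim Z_{n-1}$ and $\delta=\varepsilon_m\delta_n$, and it uses shift directions in $Z_n$. We record the event it produces.

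This proves the claim. Let $F$ and $\hat x$ be the limits in Lemma 2.5. Then $\|p_m-\hat x\|<2/m$. Each run breaks down, stops at a point other than $\hat x$, or is infinite and satisfies (1.3). The assertion on compactness is part of Lemma 2.5. ∎

**Proof of Theorem 3.1.** Assume (i), and use Broyden's method for an equivalent inner product. By [19, Theorem 2.1], for every $\kappa\in(0,1)$ all runs with $(x_1,B_1)$ sufficiently close to $(\hat x,F'(\hat x))$ are well defined and reduce the Hilbert norm of the error by the factor $\kappa$ at each step. For small $\kappa$ this gives linear convergence in the original norm. Hence (ii) holds. Continuity of $F'$ shows that (ii) implies (iii).

If (i) fails, then $X$ is infinite-dimensional and $d(X)=\infty$. Take $D=I$ and $\delta_n=1$. Lemma 3.2 provides, one after another, spaces $E_n$ satisfying (3.2). By Lemma 3.3, statement (iii) fails. ∎

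**Remark 3.4.** The restriction to rank one is sharp. In any Banach space choose $v_k$ with $v_k(s_k)=1$ and $\|v_k\|=1/\|s_k\|$, and put

$$B_{k+1}=B_1+\big(F(x_{k+1})-F(x_k)-B_1s_k\big)\otimes v_k.$$

Then (1.2) holds and $B_{k+1}-B_k$ has rank at most two. With a local Lipschitz constant $L$ for $F'$,

$$\|B_{k+1}-F'(\hat x)\|\le2\|B_1-F'(\hat x)\|+L\max\{\|x_k-\hat x\|,\|x_{k+1}-\hat x\|\},$$

which gives local linear convergence. This scheme discards all earlier corrections.

**Remark 3.5.** Like the theorems of [19], our results concern Q-rates of full-step iterations. They do not exclude mere convergence or fast R-rates, and they make no statement about damped or restarted methods.

## 4. Superlinear rate of convergence

The counterexample above has a noncompact initial error. The superlinear theory is intended for equations $x=K(x)$ with compact $K$, as in [19, Section 4], and one might hope that these behave better. In the usual function spaces they do not.

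We use the following result of [7, 12]. In Hilbert space, let $F'$ be Lipschitz near a regular root $\hat x$. If $(x_1,B_1)$ is sufficiently close to $(\hat x,F'(\hat x))$ and $B_1-F'(\hat x)$ is compact, then Broyden's method converges superlinearly.

We take the *bounded approximation property* in the following standard form [10]. There is $\Lambda\ge1$ such that, for every finite-dimensional $E\subset X$, some finite-rank operator $R$ satisfies $\|R\|\le\Lambda$ and $R=I$ on $E$.

**Theorem 4.1.** *For a real Banach space $X$ with the bounded approximation property the following are equivalent.*

(i) *$X$ is isomorphic to a Hilbert space.*

(ii) *There is a rank-one secant method on $X$ with the following property. Whenever $K$ is smooth and compact and $\hat x$ is a regular root of $F=I-K$, the run with $B_1=F'(x_1)$ converges superlinearly to $\hat x$ for all $x_1$ near $\hat x$.*

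(iii) *Statement* (ii) *holds with "linearly" in place of "superlinearly".*

**Proof.** The derivative of a compact map is a compact operator. Hence $F'(x_1)-F'(\hat x)$ is compact, and the quoted result shows that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. By Lemma 3.3 it suffices to obtain (3.2) with a compact $D$. We construct $\delta_n$, $E_n$ and finite-rank operators $T_n$ such that

$$T_n=I\text{ on }E_n,\qquad T_n=0\text{ on }E_i\ \ (i\ne n),\qquad\delta_n\|T_n\|\le2^{-n}. \tag{4.1}$$

Assume that they have been chosen for indices below $n$. Take a closed subspace $X_n$ of finite codimension with

$$X_n\subset\bigcap_{i<n}\ker T_i,\qquad X_n\cap Z_{n-1}=\{0\}.$$

Let $\Pi$ be a bounded projection onto $X_n$ that vanishes on $Z_{n-1}$, and put $\delta_n=2^{-n}/(\Lambda\|\Pi\|)$.

Since $X_n$ has finite codimension, it is not isomorphic to a Hilbert space. By Lemma 3.2 it contains a $(\dim Z_{n-1},n/\delta_n)$-test space $E_n$. Extending the functionals with the same norms shows that $E_n$ is also a test space in $X$. Choose a finite-rank $R$ with $R=I$ on $E_n$ and $\|R\|\le\Lambda$, and set $T_n=R\Pi$. This gives (4.1).

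The operator $D=\sum_n\delta_nT_n$ is compact, has norm at most one, and equals $\delta_nI$ on $E_n$. ∎

## 5. Applications

The spaces $C[0,1]$ and $L_p[0,1]$, $1\le p\le\infty$, have the bounded approximation property, and among them only $L_2$ is isomorphic to a Hilbert space. The preceding proof therefore yields the following.

**Corollary 5.1.** *Let $X$ be $C[0,1]$ or $L_p[0,1]$ with $p\ne2$, and let any rank-one secant method be given. There are a smooth compact map $K$, a fixed point $\hat x$ with $K'(\hat x)=0$, and points $x_1$ arbitrarily close to $\hat x$, for which the run for $x-K(x)=0$ with $B_1=I-K'(x_1)$ does not converge linearly to $\hat x$.*

On this equation even the iteration $x_{k+1}=K(x_k)$ converges locally at a quadratic rate. In these spaces, a convergence theorem for (1.1) with a Q-rate thus needs a hypothesis beyond smoothness and compactness, such as the one in [8].

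A motive for the infinite-dimensional theory in [19] was to predict behaviour under fine discretization. Every finite-dimensional space is isomorphic to a Hilbert space, so there the question is quantitative.

Call $\delta\in(0,1)$ *admissible* for $X$ if some rank-one secant method has the following property. For every smooth $F$ with $F(\hat x)=0$ and $F'(\hat x)=I$ there is $\varepsilon>0$ such that all runs with

$$\|x_1-\hat x\|\le\varepsilon,\qquad\|B_1-I\|\le\delta$$

are free of breakdown and satisfy $\|x_{k+1}-\hat x\|\le\frac12\|x_k-\hat x\|$ at every step. Let $\rho(X)$ be the supremum of the admissible numbers, or zero if there are none.

**Theorem 5.2.** (i) *Every real Banach space satisfies $\rho(X)\ge1/(4d(X))$.*

(ii) *If $X$ is infinite-dimensional, then $\rho(X)\le C\,d(X)^{-1/2}$ with a universal constant $C$.*

(iii) *For $1\le p\le\infty$, $n\ge1$ and $\gamma=|1/p-1/2|$,*

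$$\tfrac14\,n^{-\gamma}\le\rho(\ell_p^n)\le725\,n^{-\gamma}.$$

*The lower bound is achieved by Broyden's method for the Euclidean inner product.*

**Proof.** Let $|\cdot|$ be a Hilbert norm with $|x|\le\|x\|\le d|x|$. Use Broyden's method for this norm, and let $\delta=1/(4d)$. Put

$$r_k=x_k-\hat x,\qquad D_k=B_k-I,\qquad g_k=F(x_{k+1})-F(x_k)-s_k.$$

Then

$$D_{k+1}=D_kP_k+g_k\otimes v_k,\qquad P_k=I-s_k\otimes v_k. \tag{5.1}$$

The $P_k$ are orthogonal projections. Every product $Q$ of them therefore satisfies $\|Q\|\le d$ and $\|v_j\circ Q\|\le d/\|s_j\|$.

Let $L$ be a Lipschitz constant for $F'$ on the unit ball about $\hat x$, and choose $\varepsilon<1$ with $2dL\varepsilon\le1/20$. Suppose that the errors have been halved up to $x_k$. Then $\|g_j\|\le L2^{1-j}\varepsilon\|s_j\|$ for $j<k$, and (5.1) gives

$$\|D_k\|\le d\delta+2dL\varepsilon\le\tfrac3{10}.$$

Thus $B_k$ is invertible and

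$$\|r_{k+1}\|=\big\|B_k^{-1}\big(D_kr_k-F(x_k)+r_k\big)\big\|\le\tfrac{10}7\big(\tfrac3{10}+L\varepsilon\big)\|r_k\|\le\tfrac12\|r_k\|.$$

This proves (i). On $\ell_p^n$ a multiple of the Euclidean norm allows $d=n^\gamma$, which proves the lower bound in (iii).

For the upper bounds we show that

$$\rho(X)\le128/M\quad\text{if $X$ contains a $(0,M)$-test space.} \tag{5.2}$$

Let $128/M\le\delta<1$ and fix a method. For $m=1,2,\dots$ shrink $\Omega$ to radius less than $1/m$, and start a run at its centre with $B_1=(1+\delta)I$. Apply Proposition 2.7 with $k_0=1$, $c=0$, $b=8$ and $\kappa=1/2$, and record the outcome. For the limit map there are starting points arbitrarily close to $\hat x$ whose runs break down or fail to halve the error. So $\delta$ is not admissible, and (5.2) follows.

If $X$ is infinite-dimensional and $d(X)>80^2$, then (5.2) and Lemma 3.2 with $c=0$ give (ii) with $C=10240$. For smaller $d(X)$ this bound is trivial.

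In (iii) we may assume $n\ge4$. Let $m$ be the largest power of two not exceeding $n$. Let $H$ be the Sylvester–Hadamard matrix of order $m$, scaled to have entries $\pm m^{-1/2}$, and let it act on the first $m$ coordinates. This matrix is symmetric and orthogonal with trace zero. Its eigenvalue $1$ therefore has multiplicity $m/2$.

Expand $H$ into rank-one terms by rows or by columns. Their norms on $\ell_p^n$ add up to $m^{3/2-1/p}$ or $m^{1/2+1/p}$, respectively, and the smaller of these numbers is $m^{1-\gamma}$. In Definition 2.6 we can thus take $N=m^{\gamma-1}H$, $J=m/2$ and $\mu_j=m^{\gamma-1}$. Hence $\ell_p^n$ is a $(0,m^\gamma/4)$-test space. By (5.2),

$$\rho(\ell_p^n)\le512\,m^{-\gamma}\le512\sqrt2\,n^{-\gamma}\le725\,n^{-\gamma}.\qquad∎$$

**Remark 5.3.** On a uniform grid with $n$ points, the discrete $L_p$ norm is a multiple of the $\ell_p^n$ norm and has the same value of $\rho$. The tolerance for the initial operator is therefore mesh-independent exactly when $p=2$. In the maximum norm it has order $n^{-1/2}$ at best, whichever rank-one secant update is used and however close $x_1$ is to the solution. For general infinite-dimensional spaces we do not know whether the exponent $1/2$ in (ii) can be raised to $1$.

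## References

[1] C.G. Broyden, "A class of methods for solving nonlinear simultaneous equations", *Mathematics of Computation* 19 (1965) 577–593.

[2] C.G. Broyden, J.E. Dennis, Jr. and J.J. Moré, "On the local and superlinear convergence of quasi-Newton methods", *Journal of the Institute of Mathematics and its Applications* 12 (1973) 223–245.

[3] X. Dahan and T. Vaccon, "On a non-archimedean Broyden method", arXiv:2009.01511 (2020).

[4] A. Dvoretzky, "Some results on convex bodies and Banach spaces", in: *Proceedings of the International Symposium on Linear Spaces* (Jerusalem, 1961) pp. 123–160.

[5] D.M. Gay, "Some convergence properties of Broyden's method", *SIAM Journal on Numerical Analysis* 16 (1979) 623–630.

[6] D.M. Gay and R.B. Schnabel, "Solving systems of nonlinear equations by Broyden's method with projected updates", in: *Nonlinear programming 3* (Academic Press, New York, 1978) pp. 245–281.

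[7] A. Griewank, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces", *SIAM Journal on Numerical Analysis* 24 (1987) 684–705.

[8] D.M. Hwang and C.T. Kelley, "Convergence of Broyden's method in Banach spaces", *SIAM Journal on Optimization* 2 (1992) 505–532.

[9] W.B. Johnson, H. König, B. Maurey and J.R. Retherford, "Eigenvalues of $p$-summing and $\ell_p$-type operators in Banach spaces", *Journal of Functional Analysis* 32 (1979) 353–380.

[10] W.B. Johnson, H.P. Rosenthal and M. Zippin, "On bases, finite dimensional decompositions and weaker structures in Banach spaces", *Israel Journal of Mathematics* 9 (1971) 488–506.

[11] S. Kakutani, "Some characterizations of Euclidean space", *Japanese Journal of Mathematics* 16 (1939) 93–97.

[12] C.T. Kelley and E.W. Sachs, "A new proof of superlinear convergence for Broyden's method in Hilbert space", *SIAM Journal on Optimization* 1 (1991) 146–150.

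[13] S. Kwapień, "Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients", *Studia Mathematica* 44 (1972) 583–595.

[14] D. Lin, H. Ye and Z. Zhang, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations", arXiv:2109.01974 (2021).

[15] J. Lindenstrauss and A. Pełczyński, "Absolutely summing operators in $\mathcal L_p$-spaces and their applications", *Studia Mathematica* 29 (1968) 275–326.

[16] J. Lindenstrauss and L. Tzafriri, "On the complemented subspaces problem", *Israel Journal of Mathematics* 9 (1971) 263–269.

[17] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

[18] G. Pisier, *Factorization of linear operators and geometry of Banach spaces*, CBMS Regional Conference Series 60 (American Mathematical Society, Providence, 1986).

[19] E.W. Sachs, "Broyden's method in Hilbert space", *Mathematical Programming* 35 (1986) 71–82.

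[20] A. Sobczyk, "Projections in Minkowski and Banach spaces", *Duke Mathematical Journal* 8 (1941) 78–106.
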